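# The Cost of Validating an Independent Component Model: Moment-Free Polynomial-Time Tests and the Role of the Tail Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an affine-invariant test of the hypothesis that an absolutely continuous law on $\mathbb R^p$ follows an independent component model. Nothing is assumed about moments, smoothness, identifiability or the conditioning of the mixing matrix. The test holds its level in finite samples and detects, uniformly, all absolutely continuous laws at half-space distance at least $\varepsilon$ from the model. At fixed error probabilities it uses $(p/\varepsilon)^{O(1/\varepsilon^2)}$ observations and real-number operations. When it accepts, it returns an explicit independent component model, guaranteed with high probability to be within $\varepsilon$ of the truth. We then consider sources with a given common law of tail index $\beta$, where $\beta=2$ stands for finite variance. For small $\varepsilon$ and $p\ge\varepsilon^{-2\beta}$, validation is possible at cost $p^{O(\varepsilon^{-\beta})}$, and every statistical query test costs $p^{\Omega(\varepsilon^{-\beta})}$, even if the mixing matrix is known. In this sense, heavy tails make the model cheaper to validate.

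## 1 Introduction

### 1.1 Testing the independent component model in high dimension

A random vector $X$ in $\mathbb R^p$, $p\ge2$, follows the *independent component model* (ICM) if
$$X=\Omega Z,$$
where $\Omega$ is invertible and the *sources* $Z_1,\dots,Z_p$ are totally independent. The sources need not be centered, so no location parameter is required. Throughout, the observations are i.i.d. with an absolutely continuous law $P$. We write $\mathcal P$ for the set of absolutely continuous ICM laws, and test $\mathcal H_0:P\in\mathcal P$.

Matteson and Tsay (2017) and Hallin, Meintanis and Nordhausen (2024) test $\mathcal H_0$ by measuring the dependence left among estimated sources. The latter use characteristic functions (CFs) and componentwise ranks. They prove consistency in fixed dimension against fixed alternatives under which the estimator of $\Omega$ converges. They also point to a practical conflict: the fast estimators need moments, and the moment-free ones are too slow to resample. In their simulations the size depends visibly on the estimator. Schkoda and Drton (2023) test algebraic constraints on moments, and Liu, Wang and Lopes (2026) give a high-dimensional test for models of the form $X=\Sigma^{1/2}Z$. None of these papers bounds the distance between the model and a law that passes the test.

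We measure that distance by
$$d(P,Q):=\sup_H|P(H)-Q(H)|,\qquad d(P,\mathcal P):=\inf_{Q\in\mathcal P}d(P,Q),$$
where $H$ ranges over half-spaces. This is the largest Kolmogorov distance between one-dimensional projections. It is affine-invariant and requires no moments. By the Vapnik–Chervonenkis inequality, $O(p/\varepsilon^2)$ observations separate $\mathcal H_0$ from $d(P,\mathcal P)\ge\varepsilon$: one rejects when the empirical law is farther than $\varepsilon/2$ from $\mathcal P$. That rule, however, searches over all mixing matrices and all half-spaces. The question is what a computationally efficient test can achieve.

Efficient *estimation* of $\Omega$ has been studied by Goyal, Vempala and Xiao (2014) and Auddy and Yuan (2023) under moment and cumulant conditions. Anderson et al. (2015) allow heavy tails, but need either moments of order above one or an orthogonal $\Omega$, together with a non-Gaussianity condition. A test of $\mathcal H_0$ cannot make such assumptions, since a failure to unmix leads to a false rejection. It must also certify a fit in all directions when the model is false.

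### 1.2 Main results

The *cost* of a procedure is the number of observations plus the number of operations. We use the real-number model. Arithmetic, comparisons, elementary functions and standard normal draws have unit cost, and a symmetric eigendecomposition has polynomial cost. The letters $C,c$ denote positive absolute constants and $C_F,c_F$ positive constants depending on $F$ only. All of them may change from line to line.

**Theorem 1.1.** *For all $p\ge2$ and $\varepsilon,\alpha\in(0,1/2)$, there is a randomized affine-invariant test of cost at most $(p/\varepsilon)^{C/\varepsilon^2}\alpha^{-C}$ with the following properties.*

*(i) Every $P\in\mathcal P$ is rejected with probability at most $\alpha$.*

*(ii) For every absolutely continuous $P$, with probability at least $1-\alpha$, the test either rejects or returns an explicit $\widehat Q\in\mathcal P$ with $d(P,\widehat Q)<\varepsilon$. In particular, its power is at least $1-\alpha$ whenever $d(P,\mathcal P)\ge\varepsilon$.*

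One might attribute the exponent $1/\varepsilon^2$ to the unknown mixing matrix, to nearly Gaussian sources, or to heavy tails. The second theorem shows that none of these is responsible.

Say that an absolutely continuous law $F$ on $\mathbb R$ has *index* $2$ if its variance is finite. Say that it has *index* $\beta\in(0,2)$ if $x^\beta F(\{|z|>x\})$ stays bounded away from $0$ and $\infty$ as $x\to\infty$. Let $\mathcal P_F\subset\mathcal P$ consist of the ICMs whose sources are affine images of $F$.

A *statistical query test* (Kearns, 1998) adaptively chooses at most $q$ functions $\mathbb R^p\to[-1,1]$. It receives their expectations under $P$, each up to an arbitrary error of size at most $\tau$. Its cost is $q/\tau^2$, the effort of estimating these expectations by averages.

**Theorem 1.2.** *Let $F$ have index $\beta\in(0,2]$.*

*(i) For $p\ge2$ and $\varepsilon,\alpha\in(0,1/2)$, given the quantiles of $F$, one can test $\mathcal P_F$ against all absolutely continuous $P$ with $d(P,\mathcal P)\ge\varepsilon$, with both error probabilities at most $\alpha$, at cost $(p/\varepsilon)^{C_F\varepsilon^{-\beta}}\alpha^{-C}$.*

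*(ii) Let $\varepsilon\le c_F$ and $p\ge\varepsilon^{-2\beta}$. Suppose a statistical query test accepts $F^{\otimes p}$ and rejects every absolutely continuous $P$ with $d(P,\mathcal P)\ge\varepsilon$, each with probability at least $2/3$. Then its cost is at least $p^{c_F\varepsilon^{-\beta}}$.*

Thus, for a large constant $K$ and large $p$, a budget of $p^K$ buys a resolution of order $K^{-1/2}$ over the whole model. No statistical query test does better, even for uniform or exponential sources and known $\Omega$. For Cauchy sources the resolution is of order $K^{-1}$, and for index $\beta$ it is of order $K^{-1/\beta}$.

### 1.3 The test statistic

Fix an even integer $k\ge k_0$ and an integer $M\ge pk$, and put
$$r:=M^{-3},\qquad \delta:=M^{-8k},\qquad N:=\lceil C_0\delta^{-3}/\alpha\rceil,\tag{1}$$
where $k_0$ and $C_0$ are large absolute constants.

We set aside $p+1$ observations and express all others in the affine frame they define. This makes the test affine-invariant. Since $\mathcal P$, $\mathcal P_F$ and $d$ are affine-invariant too, we condition on this frame and do not mention it again. Each further step uses its own batch of observations, and $\widehat{\mathsf E}$ denotes the average over the current batch.

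The algorithm of Section 2 supplies an integer $h\in\{0,\dots,p\}$ and nonzero vectors $w_1,\dots,w_p$. Under $\mathcal H_0$, the first $h$ residuals $w_i^\top X$ estimate individual sources, and the others form a nearly Gaussian block. From a batch of size $N^3$ we compute:

- for $i\le h$, the empirical quantiles $q_{il}$ of order $l/M$ of $w_i^\top X$, for $l=1,\dots,M-1$;
- for $i>h$, the empirical median $\mathrm{med}_i$ of $w_i^\top X$ and the center $\hat b_i:=\mathrm{med}_i+r^{-1}\arg\widehat{\mathsf E}\,e^{\imath r(w_i^\top X-\mathrm{med}_i)}$.

Define coarse ranks and centered residuals by
$$R_i:=\#\{l:q_{il}<w_i^\top X\}\quad(i\le h),\qquad Y_i:=w_i^\top X-\hat b_i\quad(i>h).$$
Let $\mathcal T$ be the set of pairs $(\mu,\nu)$ such that $\mu\in\{0,\dots,M-1\}^h$ has at most $k$ nonzero entries and $\nu\in\mathbb Z^{p-h}$ has $\sum_i|\nu_i|\le k$. There are at most $(pM)^k\le M^{2k}$ such $\mu$, and $|\mathcal T|\le M^{3k}$. For a new observation, set
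$$\mathcal D(\mu,\nu):=\mathsf E\,e^{2\pi\imath\mu^\top R/M+\imath r\nu^\top Y}-1_{\{\mu=0\}}e^{-r^2|\nu|^2/4},\qquad \mathcal E:=\mathsf P\big(\max_i|Y_i|>M\big).$$
Let $\widehat{\mathcal D}$ and $\widehat{\mathcal E}$ be their empirical versions on a last batch of size $N^3$. The test rejects if
$$T_n:=\max_{\mathcal T}|\widehat{\mathcal D}(\mu,\nu)|>\delta\qquad\text{or}\qquad\widehat{\mathcal E}>1/k.\tag{2}$$
By Hoeffding's inequality, for every $P$, with probability at least $1-C/N$,
$$\max_{\mathcal T}|\widehat{\mathcal D}-\mathcal D|\le\delta/2,\qquad|\widehat{\mathcal E}-\mathcal E|\le\delta/2.\tag{3}$$

Certifying a distribution through low-order statistics is the idea behind the testers of Rubinfeld and Vasilyan (2023) and Gollakota, Klivans and Kothari (2023). There the target law is known. In Theorem 1.1, the coordinate system and all the marginals are unknown.

### 1.4 Outline of the paper

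Section 2 describes the unmixing step. Section 3 measures how much of total independence is captured by $k$-wise independence. Sections 4 and 5 prove the two parts of Theorem 1.1, and Section 6 proves Theorem 1.2. Section 7 concludes. The analysis of the unmixing step is in Appendices A and B.

## 2 Estimation of the unmixing matrix

For a pair of observations $X,X'$, write $X^-:=X-X'$ and $X^+:=X+X'-2X_0$, where $X_0$ is one further observation. Put
$$\lambda:=N^{-100},\qquad L:=N^{31},\qquad\Phi(y):=\frac{yy^\top}{1+|y|^2},\qquad\varpi(y):=\frac1{\max(1,\sqrt\lambda\,|y|)}.$$
We have made no attempt to economize on exponents. Steps 2 to 4 below each use $N^{500}$ new pairs.

**Algorithm 1.**

1. From $1/\lambda$ pairs, compute $A_0:=\big(\sum_iX_i^-X_i^{-\top}\big)^{-1/2}$.
2. Compute $\widehat K:=\widehat{\mathsf E}\,\Phi(A_0X^-)$ and $A:=\widehat K^{-1/2}A_0$.
3. Draw independent vectors $t_1,\dots,t_L\sim\mathcal N(0,I/(4p))$, standard normal variables $\gamma_l,\gamma_l'$, and a $p\times p$ matrix $\Gamma$ of standard normal entries. Put
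$$g(y):=L^{-1/2}\sum_{l\le L}\big(\gamma_l\cos t_l^\top y+\gamma_l'\sin t_l^\top y\big)+\operatorname{tr}\big(\Gamma\,\Phi(y/N^3)\big),$$
$$\widehat B:=\widehat K^{-1/2}\,\widehat{\mathsf E}\big[\Phi(A_0X^-)\,g(AX^+)\big]\,\widehat K^{-1/2}.$$
Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\widehat B$. Order them so that the first $h$ are those whose eigenvalue is at least $N^{-10}$ away from all the others, counted with multiplicity.
4. For $i>h$, set $w_i:=A^\top u_i$. For $i\le h$, apply the procedure of Lemma B.1, with $\theta=N^{-106}$, to
$$\ell\mapsto\sqrt\lambda\;\widehat{\mathsf E}\big[\varpi(AX^-)\,|\ell^\top AX^-|\big]\quad\text{on }\{\ell:\ell^\top u_i=1\}.$$
If $\ell_i$ is its output, set $w_i:=A^\top\ell_i$.

The algorithm has cost $N^C$ and is almost surely well defined for every absolutely continuous $P$.

Step 1 exploits the robustness of prewhitening to heavy tails, observed by Chen and Bickel (2005). Steps 2 and 3 combine scatter matrices of differences (Oja, Sirkiä and Eriksson, 2006) with Fourier weights (Yeredor, 2000; Goyal, Vempala and Xiao, 2014). Damping large observations follows Anderson et al. (2015). Step 4 is a weighted Wilcoxon regression (Sievers, 1983). It is needed because a source may have structure at arbitrarily small scales, so that no fixed Euclidean accuracy guarantees correct ranks.

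**Proposition 2.1.** *Let $P\in\mathcal P$, and let $N$ exceed $p$ and a large absolute constant. With probability at least $1-C/N$, the sources can be relabeled and replaced by affine images of themselves so that the following holds for new independent observations $X,X'$ with sources $Z,Z'$.*

*(a) For $i\le h$, $\ \mathsf P\{w_i^\top(X-X')\,(Z_i-Z_i')\le0\}\le C/N$.*

*(b) For $j>h$ and $|t|\le r_0:=1/(2\sqrt p)$, $\ |\mathsf Ee^{\imath tZ_j}-e^{-t^2/4}|\le C/N^2$.*

*(c) For some vector $b$ and orthogonal matrix $O$, $\ \mathsf P\{|(w_i^\top X)_{i>h}-b-O(Z_j)_{j>h}|>1/N\}\le C/N$.*

The proof is in Appendix A.

## 3 From $k$-wise to total independence

For a product law $Q$, let $\rho_k(Q)$ be the supremum of $d(Q,\widetilde Q)$ over all laws $\widetilde Q$ that have the marginals of $Q$ and $k$-wise independent coordinates. For symmetric signs, $\rho_k$ is of order $k^{-1/2}$ (Diakonikolas et al., 2010; Diakonikolas, Kane and Nelson, 2010). Gopalan et al. (2010) treat hypercontractive marginals.

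We need arbitrary marginals, and a bound that is sensitive to their tails. The next lemma is an operator-valued relative of Lemma 4.1 of Gopalan, Kane and Meka (2015). Write $\operatorname{Conc}(Y;s):=\sup_x\mathsf P(x\le Y\le x+s)$.

**Lemma 3.1.** *Let $Y_1,\dots,Y_p$ be independent real variables with independent copies $Y_j'$. Let $\widetilde Y_1,\dots,\widetilde Y_p$ be $k$-wise independent with the same marginals. Put*
$$\Lambda(s):=\sum_j\mathsf E\min\{1,(Y_j-Y_j')^2/s^2\}.$$
*There is an absolute constant $c_0>0$ such that $\Lambda(s)\le c_0k$ implies*
$$\sup_x\Big|\mathsf P\Big(\sum_j\widetilde Y_j\le x\Big)-\mathsf P\Big(\sum_jY_j\le x\Big)\Big|\le C\operatorname{Conc}\Big(\sum_jY_j;s\Big)+Ce^{-c_0k}.$$

**Proof.** We may assume that $k$ is large and $s=1$. Write $\Lambda=\Lambda(1)$, $v(y)=\min(1,y^2)$ and $\bar y=y1_{\{|y|\le1\}}$. By Fubini's theorem, we can shift the variables so that $\sum_j\mathsf Ev(Y_j)\le\Lambda$.

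Let $\mathfrak B$ be the space of entire functions of exponential type at most one that are bounded on $\mathbb R$, with the supremum norm on $\mathbb R$. By Bernstein's inequality, differentiation $\partial$ has norm at most one on $\mathfrak B$. For real $y$, the translation $e^{y\partial}$ is an isometry. Hence $\|e^{z\partial}\|\le e^{|\operatorname{Im}z|}$ for complex $z$, and $\|e^{y\partial}-1-\bar y\partial\|\le2v(y)$ for real $y$.

Take a real $g\in\mathfrak B$ with $\|g\|\le1$. For $y\in\mathbb R^p$, define
$$f(y,z):=\Big[\prod_j\big\{(1-z)\mathsf Ee^{Y_j\partial}+ze^{y_j\partial}\big\}g\Big](0)=\sum_lf_l(y)z^l.$$
Then $f(y,1)=g(\sum_jy_j)$, and $f_l$ is the component of order $l$ in the Hoeffding decomposition of this function. Put $f_*=\sum_{l\le k/2}f_l$. Both $f_*$ and $f_*^2$ are sums of functions of at most $k$ coordinates. Therefore
$$\mathsf Ef_*(\widetilde Y)=\mathsf Eg\Big(\sum_jY_j\Big),\qquad\mathsf Ef_*(\widetilde Y)^2\le1.\tag{4}$$

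For $|z|=2$, the $j$th factor equals $1+c_j\partial+E_j$ with $c_j=\mathsf E\bar Y_j+z(\bar y_j-\mathsf E\bar Y_j)$. Here $|c_j|\le5$ and $|c_j|^2+\|E_j\|\le C\{v(y_j)+\mathsf Ev(Y_j)\}$. The factor is thus $e^{c_j\partial}$ times an operator of norm at most $\exp(C\{v(y_j)+\mathsf Ev(Y_j)\})$. All these operators commute. With
$$W_\pm(y):=\sum_j\{v(y_j)\pm(\bar y_j-\mathsf E\bar Y_j)\},\qquad W:=\max(W_+,W_-),$$
we obtain $|f(y,z)|\le e^{C_1(W(y)+\Lambda)}$ for an absolute constant $C_1$. Cauchy's estimates then give
$$\Big|g\Big(\sum_jy_j\Big)-f_*(y)\Big|\le2^{1-k/2}e^{C_1(W(y)+\Lambda)}.\tag{5}$$

By independence, $\mathsf Ee^{|W_\pm(Y)|}\le2e^{C\Lambda}$. For even $m\le k$, the $m$th moments of $W_\pm$ are the same for $Y$ and $\widetilde Y$. Hence
$$\mathsf P\{W(\widetilde Y)>2m\}\le4\,m!\,e^{C\Lambda}(2m)^{-m}\le2^{2-m}e^{C\Lambda}.$$
Use (5) off this event, and (4) with the Cauchy–Schwarz inequality on it. Choosing $m$ of order $ck$ with $c$ small, and then $c_0$ smaller still, we find
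$$\Big|\mathsf Eg\Big(\sum_j\widetilde Y_j\Big)-\mathsf Eg\Big(\sum_jY_j\Big)\Big|\le Ce^{-c_0k}.$$

Beurling's majorant of the sign function (Vaaler, 1985) provides, for each $x$, a real $g\in\mathfrak B$ with
$$0\le g(y)-1_{\{y\le x\}}\le C/\{1+(y-x)^2\}.$$
This yields one side of the claim. The other follows on changing the signs of all variables. $\square$

**Proposition 3.2.** *Every product law $Q$ satisfies $\rho_k(Q)\le Ck^{-1/2}$. If its marginals are affine images of a law $F$ of index $\beta$, then $\rho_k(Q)\le C_Fk^{-1/\beta}$.*

**Proof.** We apply Lemma 3.1 to the terms $Y_j=a_jZ_j$ of a linear combination. Append to both sums the same $k$ independent variables $\eta Z_i''$, with $Z_i''$ Gaussian in the first case and of law $F$ in the second. Our bounds will not depend on $\eta$, so they survive the limit $\eta\to0$. The function $\Lambda$ is continuous, with $\Lambda(0+)\ge k$ and $\Lambda(\infty)=0$. Choose $s$ with $\Lambda(s)=c_0k$.

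We use two inequalities of Esseen (see Petrov, 1995, Chapters 1 and 2):
$$\operatorname{Conc}\Big(\sum_jY_j;s\Big)\le\frac C{\sqrt{\Lambda(s)}},\qquad\operatorname{Conc}\Big(\sum_jY_j;s\Big)\le C\int_{-1}^1\prod_j|\mathsf Ee^{\imath tY_j/s}|\,dt.$$
The first proves the general bound, and with it the case $\beta=2$.

Let $\beta<2$. Write $\varphi$ for the CF of $F$ and $D$ for the difference of two independent draws from $F$. Then $\mathsf P(|D|>x)$ is of order $x^{-\beta}$, and
$$\mathsf E\min(1,t^2D^2)\le C_F\min(1,|t|^\beta),\qquad1-|\varphi(t)|^2\ge c_F\min(1,|t|^\beta).\tag{6}$$
The first bound follows by integrating the tail. For the second and small $t$, restrict $\mathsf E(1-\cos tD)$ to the event $\vartheta<|tD|\le1$. For a small fixed $\vartheta$, this event has probability at least $c_F|t|^\beta$. For $t$ bounded away from zero, use absolute continuity.

By (6), the integrand in Esseen's second inequality is at most $\exp(-c_F|t|^\beta\Lambda(s))$. Its integral is at most $C_Fk^{-1/\beta}$. $\square$

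## 4 Critical values and finite-sample level

**Proposition 4.1.** *For every $P\in\mathcal P$, the test (2) rejects with probability at most $C/N$.*

**Proof.** Condition on the event of Proposition 2.1. All further exceptional events have total probability at most $C/N$, by the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities.

For $i\le h$, let $G_i$ and $F_i$ be the distribution functions of $w_i^\top X$ and $Z_i$. Conditioning on $X$ in (a) gives $\mathsf E|G_i(w_i^\top X)-F_i(Z_i)|\le C/N$. Also $|G_i(q_{il})-l/M|\le1/N$. Hence $R_i\ne\lfloor MF_i(Z_i)\rfloor$ requires either $|G_i(w_i^\top X)-F_i(Z_i)|>N^{-1/2}$, or that $F_i(Z_i)$ lie within $2N^{-1/2}$ of a multiple of $1/M$. It follows that
$$\mathsf P\{R_i\ne\lfloor MF_i(Z_i)\rfloor\}\le CM/\sqrt N.$$
The variables $\lfloor MF_i(Z_i)\rfloor$ are uniform on $\{0,\dots,M-1\}$. They are independent of each other and of $(Z_j)_{j>h}$.

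By (b) and (c), the CFs of $O(Z_j)_{j>h}$ and of $(w_i^\top X)_{i>h}-b$ are within $C/N$ of $e^{-|t|^2/4}$ for $|t|\le r_0$. The truncation inequality for CFs gives
$$\mathsf P(|w_i^\top X-b_i|>x)\le x^{-2}+C/N\qquad(i>h,\ x\ge4\sqrt p).\tag{7}$$
Thus $|\mathrm{med}_i-b_i|\le4\sqrt p\le1/r$. The argument in the definition of $\hat b_i$ is then within $C/N$ of $r(b_i-\mathrm{med}_i)$, so that $r|\hat b_i-b_i|\le C/N$.

Since $|r\nu|\le rk\le r_0$ on $\mathcal T$, we conclude that
$$|\mathcal D(\mu,\nu)|\le CpM/\sqrt N+Ck/N\le\delta/2.$$
By (7), $\mathcal E\le p(4/M^2+C/N)\le1/(2k)$. In view of (3), the test accepts. $\square$

## 5 Consistency

The next result does not assume the model. Call a continuous distribution function $F_i$ *compatible* with the $i$th set of quantiles if $|F_i(q_{il})-l/M|\le1/M$ for all $l$.

**Proposition 5.1.** *Let $p\ge1$, and let $k,M,r,\delta$ be as in (1). Let $(V,Y)$ be any random vector in $\mathbb R^h\times\mathbb R^{p-h}$, and put $R_i=\#\{l:q_{il}<V_i\}$. Suppose that $\max_{\mathcal T}|\mathcal D|\le2\delta$ and $\mathcal E\le2/k$. Let $Q_1$ be a product of compatible laws $F_1,\dots,F_h$, and let $Q=Q_1\otimes\mathcal N(0,I/2)$. Then*
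$$d\big(\mathcal L(V,Y),Q\big)\le C\big\{\rho_k(Q_1)+p/M+1_{\{h<p\}}k^{-1/2}\big\}.$$

**Proof.** Write $\rho=\rho_k(Q_1)+2p/M$.

*Step 1: the ranks.* Let $\Pi(Y)=\sum_\nu\Pi_\nu e^{\imath r\nu^\top Y}$ be a nonnegative trigonometric polynomial, with frequencies $\nu$ as in $\mathcal T$ and $\sum_\nu|\Pi_\nu|\le M^{5k}$. We claim that for all $a$ and $s$,
$$\mathsf E[\Pi(Y);\,a^\top V\le s]\le\big(\mathsf E_Q\Pi+4M^{-k}\big)\big\{Q_1(a^\top v\le s)+\rho\big\}.\tag{8}$$

Consider the measure $m(x)=\mathsf E[\Pi(Y);R=x]$ on $\mathbb Z_M^h$. Its mass is at most $\mathsf E_Q\Pi+2M^{-3k}$. Its Fourier coefficients $\hat m(\mu)$ at the nonzero $\mu$ occurring in $\mathcal T$ are at most $2M^{-3k}$ in modulus. We correct it in the manner of Alon, Goldreich and Mansour (2003), summing over these $\mu$:
$$m'(x):=m(x)+M^{-h}\Big\{2M^{-k}-\sum_{\mu}\hat m(\mu)e^{-2\pi\imath\mu^\top x/M}\Big\}\ge m(x).$$
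The mass of $m'$ is at most $\mathsf E_Q\Pi+4M^{-k}$, and its coefficients at these $\mu$ vanish. A draw $x$ from the normalized $m'$ therefore has uniform, $k$-wise independent coordinates.

Put $x_i'=x_i-2$ if $a_i\ge0$ and $x_i'=x_i+2$ otherwise, modulo $M$. Let $\widetilde V_i=F_i^{-1}((x_i'+U_i)/M)$, with independent uniform $U_i$ on $(0,1)$. Then $\widetilde V$ is $k$-wise independent with marginals $F_i$. The probability that some coordinate wraps around is at most $2p/M$. If none does, compatibility gives $a^\top\widetilde V\le a^\top v$ for every $v$ with coarse ranks $x$. So the cells meeting $\{a^\top v\le s\}$ have normalized $m'$-mass at most $Q_1(a^\top v\le s)+\rho$, which proves (8).

Taking $\Pi=1$, and applying (8) to a half-space and its complement, settles all half-spaces that do not involve $Y$.

*Step 2: the Gaussian block.* Consider $\{a^\top V+b^\top Y\le t\}$ with $|b|=1$. Let $\sigma=\sqrt k/3$, and let $\xi$ be an independent variable with the Fejér density $\kappa(x)=(1-\cos\sigma x)/(\pi\sigma x^2)$. This density satisfies $\|\kappa^{(l)}\|_\infty\le\sigma^{l+1}$. Put $G=\sum_ib_i\sin(rY_i)/r$ and
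$$\Pi_u:=\sum_{l<k}\frac{\kappa^{(l)}(u)(-G)^l}{l!}+\frac{\sigma^{k+1}G^k}{k!}.$$
By Taylor's theorem,
$$\kappa(u-G)\le\Pi_u\le\kappa(u-G)+2\sigma^{k+1}G^k/k!.$$
The coefficients of $\Pi_u$ have absolute sum at most $e\sigma(\sigma\sqrt p/r)^k\le M^{5k}$, so (8) applies to it.

Under $Q$, the terms of $G$ are independent and symmetric, and $|\sin(ry)/r|\le|y|$. Hence $\mathsf E_QG^k\le(k-1)!!$, and
$$\mathsf E_Q\Pi_u\le\mathsf E_Q\kappa(u-G)+2\sigma(e/9)^{k/2}.$$
Moreover $\mathsf EG^2\le1/2+2\delta p/r^2\le1$, so $\mathsf P(|G+\xi|>k)\le C/k$. Therefore
$$\begin{aligned}\mathsf P(a^\top V+G+\xi\le t)&\le\int_{-k}^k\mathsf E[\Pi_u;\,a^\top V\le t-u]\,du+C/k\\&\le Q(a^\top V+G+\xi\le t)+\rho+C/k.\end{aligned}$$

On $\{\max_i|Y_i|\le M\}$ we have $|G-b^\top Y|\le\sqrt p\,M^{-3}$, and $\xi$ has density at most $\sigma$. So $G$ may be replaced by $b^\top Y$ on both sides at a further cost $C/k$. Applying the result also to $(-a,-b,-t)$ makes the bound two-sided.

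It remains to remove $\xi$. For distribution functions $H_1,H_2$, the smoothing inequality (Feller, 1971, Section XVI.3) states that
$$\|H_1-H_2\|_\infty\le2\|(H_1-H_2)*\kappa\|_\infty+24\|H_2'\|_\infty/(\pi\sigma).$$
Under $Q$, the variable $a^\top V+b^\top Y$ has density at most one, and the claim follows. $\square$

**Proof of Theorem 1.1.** Take $k$ to be a large multiple of $\varepsilon^{-2}$, rounded to an even integer, and $M=pk$. The cost is $N^C$, which is within the stated bound. Part (i) is Proposition 4.1.

For (ii), let $F_i$ be the histogram that puts mass $1/M$ on each cell of the $i$th residual. The two outer cells are cut to the length of their neighbors. Suppose (3) holds and the test accepts. Then Propositions 5.1 and 3.2 put the law of $((w_i^\top X)_{i\le h},Y)$ within $Ck^{-1/2}<\varepsilon$ of $Q$.

The $w_i$ must then be linearly independent. Otherwise some projection of this vector would be constant, and the distance would be at least $1/2$. Pulling $Q$ back through the resulting affine bijection gives $\widehat Q$. $\square$

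**Remark 5.2.** Every absolutely continuous $P\notin\mathcal P$ has $d(P,\mathcal P)>0$. Indeed, suppose $Q_m\in\mathcal P$ and $d(Q_m,P)\to0$, so that $Q_m\to P$ weakly. Along a subsequence, the normalized rows of the unmixing matrices converge. Their limits give $p$ independent nondegenerate projections of $P$, which cannot be linearly dependent. So $P\in\mathcal P$. Letting $\varepsilon$ decrease slowly with the sample size therefore yields tests of level $\alpha$ that are consistent against every absolutely continuous alternative, since their error probabilities are at most $C/N$.

## 6 Sources with a given tail index

### 6.1 The upper bound

**Proof of Theorem 1.2(i).** For $\beta=2$, use Theorem 1.1. For $\beta<2$, take an even $k$ of order $C_F\varepsilon^{-\beta}$ and $M=\lceil Cpk/\varepsilon\rceil$. Accept if (2) accepts, $h=p$, and each set of quantiles is compatible with some affine image $F_i$ of $F$. For each orientation, the last condition is a system of $O(M)$ linear inequalities in two unknowns.

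Suppose this test accepts and (3) holds. By Propositions 5.1 and 3.2, and as in the preceding proof,
$$d(P,\mathcal P_F)\le C_Fk^{-1/\beta}+Cp/M<\varepsilon.$$

Now let $P\in\mathcal P_F$. By Proposition 4.1, only the two additional conditions need checking. We work on the event of Proposition 2.1.

Suppose $h<p$. By (b) and the truncation inequality, the single variable $Z_p$ satisfies the hypotheses of Proposition 5.1 in dimension one, with no ranks. So $F$ is within $Ck^{-1/2}$ of a Gaussian law. This is false for $k\ge C_F$. Hence $h=p$.

Write $w_i^\top X=\kappa Z_i+E$, where $\kappa$ is a constant and $E$ is independent of $Z_i$. By (a) and symmetry, $\kappa>0$ and
$$\mathsf P(\kappa|Z_i-Z_i'|\le|E-E'|)\le C/N.$$
Since $\operatorname{Conc}(\kappa Z_i;x)^2\le\mathsf P(\kappa|Z_i-Z_i'|\le x)$, there is a number $e_0$ with
$$\mathsf E\operatorname{Conc}(\kappa Z_i;|E-e_0|)\le C/\sqrt N.$$
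The left side bounds the Kolmogorov distance between $w_i^\top X$ and $\kappa Z_i+e_0$. The law of the latter is thus compatible with the quantiles. $\square$

### 6.2 The lower bound

Let $P_0=F^{\otimes p}$, and let $\varphi$ be the CF of $F$. Fix $t_0>0$ with $|\varphi(t_0)|\le1/2$, and put $m=20k$. For a set $I$ of $m$ coordinates, expand
$$e^{\imath t_0\sum_{j\in I}z_j}=\prod_{j\in I}\big\{\varphi(t_0)+(e^{\imath t_0z_j}-\varphi(t_0))\big\}.$$
The terms with at most $k$ centered factors have total modulus at most $2^{-m}4^k(em/k)^k\le e^{-k}$. Let $\omega_I$ be the real part of the sum of the remaining terms. Then
$$\Big|\omega_I(z)-\cos\Big(t_0\sum_{j\in I}z_j\Big)\Big|\le e^{-k}.$$
In $L^2(P_0)$, $\omega_I$ is orthogonal to every function that involves at most $k$ coordinates of $I$.

For disjoint $I$ and $J$, let $P_{I,J}$ have density $1+(\omega_I+\omega_J)/4\in[0,2]$ with respect to $P_0$. It has the same $k$-dimensional coordinate marginals as $P_0$. We must show that it is far from *every* ICM, whatever the mixing matrix.

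**Proposition 6.1.** *If $F$ has index $\beta$, $k\ge C_F$ and $p\ge2m$, then $d(P_{I,J},\mathcal P)\ge c_Fk^{-1/\beta}$.*

**Proof.** Otherwise there is a sequence with $k\to\infty$ along which $P=P_{I,J}$ and $Q\in\mathcal P$ satisfy $d(P,Q)=o(k^{-1/\beta})$. Put $t=t_01_I$ and $t'=t_01_J$. Write $\varphi_P,\varphi_Q,\varphi_0$ for the CFs of $P,Q,P_0$.

*Where $\varphi_P$ and $\varphi_Q$ agree.* Call a sequence of vectors $s$ *tame* if, under $Q$ and after centering, $k^{-1/\beta}s^\top X$ is tight. Integration by parts on intervals of length $O(k^{1/\beta})$ shows that $\varphi_P(s)-\varphi_Q(s)\to0$ for tame $s$. Sums of tame sequences are tame.

The first bound in (6) also holds for $\beta=2$. With truncation and Chebyshev's inequality, it shows that $k^{-1/\beta}t^\top X$ is tight after centering under $P_0$. The same follows under $P$, and then under $Q$. So $t$ and $t'$ are tame.

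Decompose any $s$ as $\sum_is_{(i)}$ along the rows of the unmixing matrix of $Q$, and put $s_A=\sum_{i\in A}s_{(i)}$. Under $Q$, the variables $s_A^\top X$ and $s_{A^c}^\top X$ are independent. Hence $|\varphi_Q(s_A)|\ge|\varphi_Q(s)|$, and the concentration function of $s_A^\top X$ dominates that of $s^\top X$. In particular, $t_A$ and $t_A'$ are tame, uniformly in $A$.

*Where $\varphi_P$ is large.* The function $\|s\|_*:=\{\sum_j(1-|\varphi(s_j)|^2)\}^{1/2}$ is even. It satisfies the triangle inequality, because $1-|\varphi(x)|^2=\frac12\mathsf E|e^{\imath xD}-1|^2$. Moreover $|\varphi_0(s)|\le e^{-\|s\|_*^2/2}$, and $\|at+bt'\|_*\to\infty$ for fixed $(a,b)\ne(0,0)$. Uniformly in $s$,
$$\varphi_P(s)=\varphi_0(s)+\tfrac18\sum_\pm\{\varphi_0(s\pm t)+\varphi_0(s\pm t')\}+o(1).\tag{9}$$

*The contradiction.* By (9), $\varphi_Q(t)\to1/8$. So eventually $|\varphi_P(t_A)|\ge1/9$ for all $A$. By (9) again, each $t_A$ is within a constant $\|\cdot\|_*$-distance of $\{0,\pm t,\pm t'\}$. The same holds for $t-t_A=t_{A^c}$. Hence each $t_A$ is within a constant distance of $0$ or of $t$.

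Enlarging $A$ one index at a time, we find $i$ with $\|t_{(i)}-t\|_*=O(1)$. Likewise there is $i'$ with $\|t'_{(i')}-t'\|_*=O(1)$.

All but $O(1)$ coordinates of these two differences are smaller than $t_0/4$ in modulus. So $t_{(i)}$ exceeds $t'_{(i')}$ in modulus at some coordinate in $I$, and the reverse holds at some coordinate in $J$. The two vectors are therefore not proportional, and $i\ne i'$.

The tame sequence $s=t_{(i)}+t'_{(i')}$ now satisfies
$$|\varphi_Q(s)|=|\varphi_Q(t_{(i)})|\,|\varphi_Q(t'_{(i')})|\ge1/64-o(1).$$
But $\|s-t-t'\|_*=O(1)$, so (9) gives $\varphi_P(s)\to0$. This is a contradiction. $\square$

**Proof of Theorem 1.2(ii).** We use the orthogonality argument of Blum et al. (1994). Take $k=\lfloor c_F\varepsilon^{-\beta}\rfloor$, with the constant so small that $d(P_{I,J},\mathcal P)\ge\varepsilon$ and $400ek\le\sqrt p$. For independent uniform $m$-sets $I,I'$,
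$$\mathsf P(|I\cap I'|\ge k)\le\binom mk(m/p)^k\le(400ek/p)^k\le p^{-k/2}.$$
For any query $f$, the Cauchy–Schwarz inequality in $L^2(P_0\otimes P_0)$ gives
$$\mathsf E_I\langle f,\omega_I\rangle^2\le\big(\mathsf E_{I,I'}\langle\omega_I,\omega_{I'}\rangle^2\big)^{1/2}\le4p^{-k/4}.$$
So for a uniform disjoint pair $(I,J)$, the expectations of $f$ under $P_{I,J}$ and $P_0$ differ by more than $\tau$ with probability at most $p^{-k/4}/\tau^2$.

Answer every query with its exact expectation under $P_0$. The test then accepts with probability at least $2/3$. Except with probability $qp^{-k/4}/\tau^2$, all these answers are also admissible for $P_{I,J}$, which may be accepted with probability at most $1/3$. Hence $q/\tau^2\ge p^{k/4}/3$. $\square$

## 7 Conclusions

For absolutely continuous data, the ICM can be validated to any fixed half-space accuracy in time polynomial in the dimension, with no further assumption on the sources. Not knowing the mixing matrix changes only the constant in the exponent. Within the statistical query model, the order of the exponent is set by the tails of the sources. Sums of $k$ heavy-tailed variables are more spread out, so dependence of order higher than $k$ moves their distribution functions less.

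The results have limits. The exponents in Algorithm 1 are far too large for practical use. The level is bounded by $\alpha$ and need not equal it. Theorem 1.2(i) takes $F$ as given. The lower bound covers statistical query tests only. That class contains the statistic $T_n$ when $\Omega$ and $F$ are known, but it does not contain every conceivable algorithm.

## Appendix A. Proof of Proposition 2.1

Center the sources so that $X-X_0=\Omega Z$, and put $D=Z-Z'$ and $S=Z+Z'$. Exchanging $Z_j$ with $Z_j'$ shows that the law of $(S,D)$ is invariant under a change of sign of any one $D_j$. At each stage we condition on the preceding ones and discard events of probability $O(1/N)$. Recall that $p\le N$.

### A.1 Prewhitening

In the first batch, let $s_j^2=\sum_iD_{ij}^2$ and $G_{jl}=\sum_iD_{ij}D_{il}/(s_js_l)$. Sign symmetry, independence and exchangeability give $\mathsf EG_{jl}^2=\lambda$ for $j\ne l$. We may thus assume $\|G-I\|\le1/2$.

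The matrix $A_0\Omega\operatorname{diag}(s_j)$ has Gram matrix $G^{-1}$. Normalizing its columns gives a matrix $V$ with unit columns $v_j$ and squared singular values in $[1/3,3]$. Then
$$A_0X^-=\sum_j\xi_jv_j,\qquad\xi_j=c_jD_j/s_j,\qquad c_j^2\in[2/3,2].$$

Let $\Psi_j(s)=\mathsf E[D_j^2/(s^2+D_j^2)]$, which decreases continuously from one to zero. By exchangeability, $\mathsf E\Psi_j(s_j)\le\lambda$. If $\Psi_j(s_*)=\lambda/N^2$, then
$$\mathsf P(s_j>s_*)\le\lambda^{-1}\mathsf E\min(1,D_j^2/s_*^2)\le2/N^2.$$
We may therefore assume that $m_j:=\mathsf E[\xi_j^2/(1+\xi_j^2)]$ satisfies
$$\lambda/(2N^2)\le m_j\le2\lambda N^2\qquad\text{for all }j.$$

Rescale the sources so that $\xi_j=\sqrt{m_j}D_j$, and put $a_j(z)=z^2/(1+m_jz^2)$. Then $\mathsf Ea_j(D_j)=1$. By Markov's inequality applied to $X_0$, we may assume $\mathsf Ea_j(Z_j)\le N^2$ for all $j$. Since $\min(1,z^2/x^2)\le(x^{-2}+m_j)a_j(z)$, we have for $0<x\le N^3$
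$$\mathsf E\min(1,D_j^2/x^2)\le2/x^2,\qquad\mathsf E\min(1,Z_j^2/x^2)\le2N^2/x^2.\tag{10}$$

### A.2 The eigenvectors, and part (c)

The function $\frac12\{\Phi(y+z)+\Phi(y-z)\}-\Phi(y)-\Phi(z)$ is even in each argument and vanishes when either argument does. Its directional derivatives up to order four are bounded by an absolute constant. Its norm is therefore at most $C\min(1,|y|^2)\min(1,|z|^2)$.

Attach independent random signs to the vectors $\xi_jv_j$, and apply this bound while adding them one at a time. Averaged over the signs, $\min(1,|\sum_l\pm\xi_lv_l|^2)$ is at most $\sum_l\min(1,\xi_l^2)$. Since the $\xi_j$ are independent, we obtain for bounded $f$
$$\Big\|\mathsf E[\Phi(A_0X^-)f(S)]-\sum_jm_j\mathsf E[a_j(D_j)f(S)]\,v_jv_j^\top\Big\|\le C\|f\|_\infty\Big(\sum_jm_j\Big)^2\le C\|f\|_\infty\lambda^2N^6.\tag{11}$$
By Chebyshev's inequality, the same bound holds with the empirical averages of Steps 2 and 3 in place of the first expectation.

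Let $U=\widehat K^{-1/2}V\operatorname{diag}(\sqrt{m_j})$, so that $A(X-X_0)=UZ$. The matrix $\sum_jm_jv_jv_j^\top$ has smallest eigenvalue at least $\lambda/(6N^2)$. Hence (11) with $f=1$ gives $\|UU^\top-I\|\le C\lambda N^8$. So $\|U-U_0\|\le C\lambda N^8$ for an orthogonal $U_0$.

By Markov's inequality, we may assume $\|g\|_\infty\le N^{17}$. A second use of (11) gives
$$\|\widehat B-U_0\operatorname{diag}(\zeta_j)U_0^\top\|\le C\lambda N^{25},\qquad\zeta_j:=\mathsf E[a_j(D_j)g(US)].$$
By Weyl's inequality, the sources can be labeled so that $\zeta_i$ is within $C\lambda N^{25}$ of the eigenvalue of $u_i$. For $i\le h$, the eigenvalue equation and the gap $N^{-10}$ give, after a change of sign of $Z_i$ if necessary,
$$|U_0^\top u_i-e_i|\le C\lambda N^{35}.\tag{12}$$
The orthogonal matrix with rows $u_i^\top U_0$ is then within $C\lambda N^{36}$ of $\operatorname{diag}(I_h,O)$ for some orthogonal $O$. By (10), $\mathsf P(|Z|>N^3)\le2/N^3$. This proves (c).

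### A.3 Unseparated sources: part (b)

Put
$$\chi_{jl}(t)=\mathsf E\big[\{a_j(D_j)-a_l(D_l)\}e^{\imath t^\top US}\big],\qquad\Theta_j=\mathsf E[a_j(D_j)\Phi(US/N^3)].$$
Given $t_1,\dots,t_L$, the difference $\zeta_j-\zeta_l$ is centered normal with variance
$$\sigma_{jl}^2=L^{-1}\sum_i|\chi_{jl}(t_i)|^2+\|\Theta_j-\Theta_l\|_{\mathrm{Frob}}^2.$$
We may assume that for all pairs $|\zeta_j-\zeta_l|\ge\sigma_{jl}/N^3$ and, by Chebyshev's inequality, $\mathsf E_t|\chi_{jl}(t)|^2\le\sigma_{jl}^2+N^{-14}$. Here $t\sim\mathcal N(0,r_0^2I)$.

Fix $j>h$. Some $l\ne j$ has $|\zeta_j-\zeta_l|\le2N^{-10}$, and hence
$$\|\Theta_j-\Theta_l\|\le2N^{-7},\qquad\mathsf E_t|\chi_{jl}(t)|\le3N^{-7}.\tag{13}$$

*The first bound in (13) controls the tail.* The quadratic form of $\Phi(US/N^3)$ at $U^{-\top}e_j$ equals $S_j^2/(N^6+|US|^2)$. Its mean with weight $a_l(D_l)$ is at most $CN^{-4}$, by independence and (10). By (13), the same bound holds with weight $a_j(D_j)$.

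The form is bounded below by a positive constant when $|S_j|>N^3/2$ and $\sum_{i\ne j}S_i^2\le N^6$. The latter event is independent of $(Z_j,Z_j')$ and has probability at least $1/2$. Thus
$$\mathsf E[a_j(D_j);|S_j|>N^3/2]\le CN^{-4}.$$
If $\max(|Z_j|,|Z_j'|)>N^3$ but $|S_j|\le N^3/2$, then both variables exceed $N^3/2$ in modulus. Using $a_j(D_j)\le2a_j(Z_j)+2a_j(Z_j')$ and (10), we get
$$\mathsf E[a_j(D_j);\max(|Z_j|,|Z_j'|)>N^3]\le CN^{-2}.\tag{14}$$

*The second bound controls the CF.* Let $\varphi_i$ be the CF of $Z_i$, and put $H_i(x)=\mathsf E[a_i(D_i)e^{\imath xS_i}]/\varphi_i(x)^2$. With $s=U^\top t$,
$$\chi_{jl}(t)=\{H_j(s_j)-H_l(s_l)\}\prod_i\varphi_i(s_i)^2.$$
We have $|\varphi_i(x)|^2=\mathsf E\cos(xD_i)\ge1-x^2/2-2m_i$. So the product has modulus at least $1/4$ on $\{|s|\le1\}$. On that ball, the density of $s$ is at least half that of $\mathcal N(0,r_0^2I)$. Under the latter law, $\sum_{i\ne j}s_i^2\le1/2$ with probability at least $1/2$. By (13) and Fubini's theorem, some complex number $z_0$ satisfies
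$$\int_{-r_0}^{r_0}|H_j(x)-z_0|\,dx\le CN^{-7}.$$

Let $\psi(x)=\mathsf E[e^{\imath xZ_j};|Z_j|\le N^3]$, and define on $[-r_0,r_0]$
$$H^*(x):=\psi(x)^{-2}\,\mathsf E[D_j^2e^{\imath xS_j};\,|Z_j|,|Z_j'|\le N^3]=-2(\log\psi)''(x).$$
On the event in this expectation, $a_j(D_j)\le D_j^2\le(1+4m_jN^6)a_j(D_j)$. Together with (10) and (14), this shows that $|H^*-H_j|\le CN^{-2}$ and that $H^*$ is $CN^3$-Lipschitz.

Averaging over intervals of length $N^{-5}$ gives $|H^*-z_0|\le CN^{-2}$ throughout. Since $H_j(0)=1$, it follows that $|H^*-1|\le CN^{-2}$. Integrating twice,
$$\varphi_j(x)=e^{\imath x\mu_j-x^2/4}+O(N^{-2})$$
for some real $\mu_j$. Centering $Z_j$ at $\mu_j$ proves (b), and only changes the vector $b$ in (c).

### A.4 Separated sources: part (a)

Take $i=1\le h$. By (12), $|U^{-1}u_1-e_1|\le C\lambda N^{35}$. So the constraint set contains $\ell_0=\kappa U^{-\top}e_1$ for some $\kappa\in[1/2,2]$. Its other elements are $\ell_0+x$ with $x\perp u_1$. With $y=U^\top x$,
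$$(\ell_0+x)^\top AX^-=\kappa D_1+y^\top D,\qquad|y_1|\le C\lambda N^{35}|x|,$$
and some $l\ne1$ has $|y_l|\ge|x|/(2\sqrt p)$. Put
$$f(x):=\mathsf E\big[\varpi(UD)\{|\kappa D_1+y^\top D|-|\kappa D_1|\}\big].$$

We have $\mathsf E[\varpi(D)|D|]\le\{\sum_j(1+m_j/\lambda)\}^{1/2}\le2N^{3/2}$. Replacing $\varpi(UD)$ by $\varpi(D)$ and $y_1$ by zero therefore changes $f(x)$ by at most $C\lambda N^{37}|x|$. Now average over the sign of $D_1$, using
$$\tfrac12(|a+b|+|a-b|)-|a|=(|b|-|a|)_+,\tag{15}$$
and apply Jensen's inequality to the signs of the coordinates other than $1$ and $l$. This gives
$$f(x)\ge\mathsf E\big[\varpi(D)(|y_lD_l|-2|D_1|)_+\big]-C\lambda N^{37}|x|.$$

Define $\omega_0>0$ by $\mathsf P(|D_1|\le\omega_0)=N^{-3}$. By (10), $\omega_0\le2$. Let $|x|=\omega:=16\sqrt p\,\omega_0$. The event $\{|D_1|\le\omega_0,\ \sum_{j\ne1,l}D_j^2\le N^6\}$ is independent of $D_l$ and has probability at least $N^{-3}/2$. On it, if $|D_l|\ge1/2$, the integrand is at least $\varpi(D_l)|y_lD_l|/4$. Furthermore,
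$$a_l(z)\le2N^2\lambda^{-1/2}\varpi(z)|z|,\qquad\mathsf E[a_l(D_l);|D_l|\ge1/2]\ge3/4.$$
Hence
$$f(x)\ge(cN^{-11/2}\lambda^{1/2}-C\lambda N^{37})\,\omega\ge2N^{-56}\omega.$$

The terms of the empirical version $\hat f$ vanish at zero and are $N^{50}$-Lipschitz. Apply Hoeffding's inequality on a net of the sphere $\{|x|=\omega\}$ with mesh $N^{-107}\omega$ and at most $(3N^{107})^p$ points. We may then assume $\hat f(x)\ge N^{-56}|x|$ on this sphere. By convexity, the same bound holds outside it.

After multiplication by $\sqrt\lambda$, Lemma B.1 applies and returns $\ell_0+x$ with $|x|\le3\omega$. The probability in (a) is then at most
$$\mathsf P(|D|>N)+\mathsf P(|D_1|\le CN^{3/2}\omega_0).$$
The first term is at most $2/N$ by (10). For the second, let $\pi_i$ be the masses that $Z_1$ gives to consecutive intervals of length $\omega_0$. For $K\ge1$,
$$\mathsf P(|D_1|\le K\omega_0)\le\sum_{|i-i'|\le K+1}\pi_i\pi_{i'}\le(2K+3)\sum_i\pi_i^2\le(2K+3)N^{-3}.$$
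This proves (a). $\square$

## Appendix B. Least absolute deviations at an unknown scale

The scale $\omega$ in Section A.4 can be arbitrarily small. The following lemma shows that the number of operations need not depend on it.

**Lemma B.1.** *Let $f(x)=n^{-1}\sum_{i\le n}|y_i+v_i^\top x|$, where $|v_i|\le1$ and the dimension is at most $n$. Let $\theta\in(0,1)$ be given. Suppose that for some unknown $x_0$ and $\omega>0$,*
$$f(x)-f(x_0)\ge\theta|x-x_0|\qquad\text{whenever }|x-x_0|\ge\omega.$$
*Then a point within $3\omega$ of $x_0$ can be found by a procedure that always stops after $C(n/\theta)^C$ operations.*

**Proof.** The procedure works in rounds, starting from $x=0$. In a round starting at $x$, put $r_i=|y_i+v_i^\top x|$. For each $i$, do the following:

- run $\lceil8/\theta^3\rceil$ subgradient steps from $x$ with step size $\theta r_i/4$;
- compute the least squares fit on $\{l:r_l\le r_i\}$, if it is unique.

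Then move to the point with the smallest value of $f$ among $x$ and all points produced.

Write $e_i=y_i+v_i^\top x_0$ and $\Delta=|x-x_0|$. Let $E$ and $E'$ be the values of $f-f(x_0)$ before and after the round. Call the round *active* if $\Delta\ge\omega$; then $E\ge\theta\Delta>0$. The hypothesis at $x_0\pm z$ and (15) give
$$n^{-1}\sum_i(|v_i^\top z|-|e_i|)_+\ge\theta|z|\qquad(|z|\ge\omega).\tag{16}$$

In an active round, (16) with $z=x-x_0$ shows that some $r_i$ lies in $[\theta\Delta,2\Delta]$. With $J$ steps of size $\gamma$, the best subgradient iterate has $f-f(x_0)\le\Delta^2/(2\gamma J)+\gamma/2$. For this $i$, the bound is at most $\theta\Delta/2$. Thus $E'\le E/2$.

Taking $|z|=\omega$ in (16), and using the Cauchy–Schwarz inequality, gives
$$n^{-1}\sum_{|e_i|\le\omega}v_iv_i^\top\succeq\theta^2I.$$
The set $\mathcal I=\{i:r_i\le2\Delta\}$ contains all indices in this sum, and is one of the sets tried. Its least squares fit lies within $\max_{\mathcal I}|e_i|/\theta$ of $x_0$. Also $|e_i|\le3\Delta$ on $\mathcal I$, and $f$ is $1$-Lipschitz. Each active round can therefore be charged to an index $i$ with
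$$\theta E'\le|e_i|\le3E/\theta.$$

The value $E$ never increases and is halved in each active round. So no index is charged more than $2+\log_2(3/\theta^2)$ times, and there are at most $T=n\lceil2+\log_2(3/\theta^2)\rceil$ active rounds.

Run $2T+1$ rounds. At least $T+1$ of their starting points lie within $\omega$ of $x_0$. Return the starting point that is the center of the smallest ball containing $T+1$ of them. This ball has radius at most $2\omega$ and contains a point within $\omega$ of $x_0$. $\square$
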